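\documentclass[12pt,leqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[authoryear]{natbib}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[lemma]{Assumption}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}

\title[The maximum over all block lengths]{U-statistics of local sample moments: the maximum over all block lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study U-statistics whose entries are computed from the first $m$ sample moments of non-overlapping blocks of a stationary time series, for all block lengths at once. We assume $2m+\epsilon$ moments, physical dependence coefficients $O(|i|^{-\beta})$ with $\beta>1$, a positive long-run variance, and a Lipschitz function of the moments that is smooth at their true values. For Gini's mean difference, and for every non-degenerate translation-invariant Lipschitz kernel, the maximum of the centred and scaled statistic over all block lengths is $\tau\sqrt{\log n}+\kappa\sqrt{\log\log n}+o_P(1)$, with explicit constants. Its fluctuations are asymptotically Gumbel, and it is attained at a block length $n^{1/2+o(1)}$. With more moments, the batch means estimator is covered too. The proof rests on a Brownian approximation that is uniform over block lengths above any fixed power of $n$. For block lengths between $n^\alpha$ and $n^{1-\alpha}$, we also determine how much freedom a data-driven choice may have without affecting the central limit theorem.
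\end{abstract}
\maketitle
\allowdisplaybreaks

\section{Introduction}

For a symmetric function $h\colon\R^2\to\R$ and observations $Y_1,\dots,Y_b$, the U-statistic with kernel $h$ is the average
\[
U=\frac1{b(b-1)}\sum_{1\le j\ne k\le b}h(Y_j,Y_k).
\]
By the theorem of \citet{Hoe}, $\sqrt b\,(U-\E U)$ is asymptotically normal when the observations are i.i.d.\ and the kernel is square integrable. The kernels $|x-y|$ and $(x-y)^2/2$ give Gini's mean difference and the sample variance. Applied to summaries of consecutive stretches of a time series, these measures of spread indicate whether the series changes over time.

Given observations $X_1,\dots,X_n$ and a function $g\colon\R^m\to\R$, we summarise the block $\{t+1,\dots,t+\ell\}$ by
\[
W(t,\ell):=\sqrt\ell\,g\Big(\frac1\ell\sum_{v=t+1}^{t+\ell}X_v,\dots,\frac1\ell\sum_{v=t+1}^{t+\ell}X_v^m\Big).
\]
For $1\le\ell\le n/2$ there are $b=b_n(\ell):=\lfloor n/\ell\rfloor$ non-overlapping blocks, and we set
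\[
U_n(\ell):=\frac1{b(b-1)}\sum_{0\le j\ne k<b}h\big(W(j\ell,\ell),W(k\ell,\ell)\big),
\qquad T_n(\ell):=\sqrt b\,\big(U_n(\ell)-\theta_\ell\big).
\]
Here $\theta_\ell:=\E h(W,W')$ for two independent copies $W,W'$ of $W(0,\ell)$.

With Gini's kernel, such statistics were used by \citet{SWFD} to test for a constant variance and by \citet{Sch} to test for a constant mean. \citet{DGS} proved asymptotic normality for general $g$ and Lipschitz kernels, provided that the number of blocks tends to infinity and is of smaller order than their length. Their result covers tests for constant skewness and kurtosis. For local means and the kernel $(x-y)^2/2$, the statistic $U_n(\ell)$ is the batch means estimator of the long-run variance; see \citet{FJ}.

These results concern one deterministic sequence of block lengths. However, the block length decides which changes a test can see, and the time scale of a change is rarely known in advance. It is therefore natural to try every block length and to report the largest value. In nonparametric testing, maximising over a smoothing parameter typically raises the critical value to the order $\sqrt{\log\log n}$, as in the theorem of \citet{DE}; see \citet{Fan} and \citet{HS}. For block statistics, the closest result we know of is the functional central limit theorem of \citet{ZVB}. It treats maxima of \emph{sliding} blocks whose lengths vary within a bounded ratio. We are not aware of a published limit law for the maximum over the lengths of non-overlapping blocks.

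The aim of this paper is to find that law. Under stationarity and the moment, dependence and smoothness conditions of Assumption~\ref{ass}, we show for kernels such as Gini's that
\begin{equation}\label{eq:intro}
\max_{1\le\ell\le n/2}T_n(\ell)=\tau\sqrt{\log n}+\kappa\sqrt{\log\log n}+o_P(1).
\end{equation}
We also obtain the joint limit distribution of the remainder and of the maximising block length. The latter equals $n^{1/2+o(1)}$, which on the power scale is the edge of the range considered by \citet{DGS}.

Both constants in \eqref{eq:intro} are familiar from the theory for a single block length. The number $\kappa^2$ is the asymptotic variance of the corresponding statistic with sliding blocks, and $\tau^2$ is the excess variance of non-overlapping blocks. This excess has been studied by \citet{MS}, \citet{DN} and \citet{BS}, among others. In the setting of extremes, \citet{RSF} observed that the difference of the two statistics is asymptotically uncorrelated with the sliding one. We show that, as far as its maximum is concerned, this difference takes about $\min(\ell,n/\ell)$ independent values between the lengths $\ell$ and $2\ell$. This produces the first term of \eqref{eq:intro}. The sliding statistic varies slowly with $\ell$ and produces the second term and the fluctuations. A similar interplay of a rough and a slow component occurs for the Gaussian maxima of \citet{MY}.

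\section{Main results}

Let $X_t=f((\varepsilon_{t-v})_{v\in\Z})$, where $(\varepsilon_v)_{v\in\Z}$ is i.i.d.\ and $f$ is measurable. Put
\[
v_0:=(\E X_0^k)_{k=1}^m,\qquad \xi_t:=(X_t^k)_{k=1}^m-v_0.
\]
Following \citet{Wu05}, let $\delta_{i,p}:=\norm{\xi_0-\xi_0^{*,i}}_p$, where $\xi_0^{*,i}$ is computed with an independent copy of $\varepsilon_i$ in place of $\varepsilon_i$. Throughout, $N$ and $N'$ are independent standard normal variables.

\begin{assumption}\label{ass}
There are $r\ge1$, $p>2r$, $\beta>1$ and $C<\infty$ such that the following hold.
\begin{enumerate}
\item The kernel $h$ is symmetric, and
\[
|h(x,y)-h(x',y')|\le C(1+|x|+|y|+|x'|+|y'|)^{r-1}(|x-x'|+|y-y'|).
\]
\item $\E|X_0|^{pm}<\infty$ and $\delta_{i,p}\le C(1+|i|)^{-\beta}$ for all $i\in\Z$.
\item The function $g$ is Lipschitz on $\R^m$ and twice differentiable at $v_0$, and $g(v_0)=0$.
\item With $\zeta_t:=\nabla g(v_0)\cdot\xi_t$, we have $\sigma^2:=\sum_{t\in\Z}\Cov(\zeta_0,\zeta_t)>0$.
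\end{enumerate}
\end{assumption}

For Lipschitz kernels we may take $r=1$. By interpolation, (2) then holds for some $p>2$ and $\beta>1$ as soon as $\E|X_0|^{2m+\epsilon}<\infty$ and $\delta_{i,2}=O(|i|^{-1-\epsilon})$ for some $\epsilon>0$. \citet{DGS} assume $\E X_0^{2m}<\infty$ and $\sum_ii^2\delta_{i,2}<\infty$. We thus need slightly more integrability, and we allow stronger dependence. Functions $g$ that are only smooth near $v_0$ are discussed in Example~\ref{ex:g}.

The statistic with sliding blocks is
\[
\bar T_n(\ell):=\sqrt b\,\Big(\frac1{(n-\ell+1)^2}\sum_{t,u=0}^{n-\ell}h\big(W(t,\ell),W(u,\ell)\big)-\theta_\ell\Big).
\]
For a standard Brownian motion $B$, let $Z(t,\ell):=(B(t+\ell)-B(t))/\sqrt\ell$. We define $T_n^\circ$ and $\bar T_n^\circ$ like $T_n$ and $\bar T_n$, with $\sigma Z(t,\ell)$ in place of $W(t,\ell)$ and with $\theta:=\E h(\sigma N,\sigma N')$ in place of $\theta_\ell$. Our first theorem reduces the problem to these Brownian statistics.

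\begin{theorem}\label{thm:inv}
Let Assumption~\ref{ass} hold and let $\alpha\in(0,1)$. There are $c,C>0$ such that for each $n$ one can construct, on an enlarged probability space, a Brownian motion with
\[
\Big\|\max_{n^\alpha\le\ell\le n/2}\Big(|T_n(\ell)-T_n^\circ(\ell)|+|\bar T_n(\ell)-\bar T_n^\circ(\ell)|\Big)\Big\|_2\le Cn^{-c}.
\]
Moreover, $|\theta_\ell-\theta|\le C\ell^{-c}$ for all $\ell\ge1$.
\end{theorem}

It would not be enough to insert the optimal strong approximation of \citet{BLW} into $U_n(\ell)$. For a Lipschitz kernel, that gives an error bound of order $n^{1/2+1/p}/\ell$, which is large near $\ell=\sqrt n$. We use instead a crude coupling on short cells, in the spirit of \citet{BP}. Its errors on distant blocks are almost independent, and they cancel after centring.

To state the main result, expand twice the Hoeffding projection of the kernel in Hermite polynomials:
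\[
\psi(x):=2\big(\E h(\sigma x,\sigma N)-\theta\big)=\sum_{k\ge1}c_k\frac{\mathrm{He}_k(x)}{\sqrt{k!}}.
\]
By Assumption~\ref{ass}(1), $\sum_kkc_k^2=\E\psi'(N)^2<\infty$. The limiting variance in \citet{DGS} is $4\gamma^2=\sum_kc_k^2$. Define $\kappa,\tau,\lambda\ge0$ by
\begin{equation}\label{eq:constants}
\kappa^2:=\sum_{k\ge2}\frac{2}{k+1}\,c_k^2,\qquad
\tau^2:=\sum_{k\ge2}\frac{k-1}{k+1}\,c_k^2,\qquad
\lambda^2:=\sum_{k\ge2}\frac{k-1}2\,c_k^2.
\end{equation}
These constants are positive unless $\psi$ is linear. If $h(x,y)$ depends only on $x-y$, then $\psi$ is even. In that case $c_1=0$, and $\psi$ is non-linear whenever $\gamma^2>0$.

We allow a lower bound $n^s$ on the block length, where $s=0$ means no restriction. For $s\in[0,1)$, let $s_*:=\max(s,1/2)$ and
\[
M_n:=\max_{n^s\le\ell\le n/2}T_n(\ell),\qquad
\rho_n:=\sqrt{2(1-s_*)\log n},\qquad a_n:=\sqrt{2\log\rho_n}.
\]
Let $\ell_n^*$ be the smallest maximiser. For $s\le1/2$ we have $\rho_n=\sqrt{\log n}$ and $a_n=\sqrt{\log\log n}$. Finally, let $E_*:=\R$ and $\iota:=2$ if $s<1/2$, and let $E_*:=[0,\infty)$ and $\iota:=1$ otherwise.

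\begin{theorem}\label{thm:max}
Let Assumption~\ref{ass} hold, suppose that $\psi$ is not linear, and let $s\in[0,1)$.
\begin{enumerate}
\item If $c_1=0$, then for all $x,y\in\R$,
\begin{multline*}
\PP\Big(\frac{a_n}\kappa(M_n-\tau\rho_n)-a_n^2+\log a_n\le x,\quad
\frac{\tau a_n}{\kappa\rho_n}\log\frac{\ell_n^*}{n^{s_*}}\le y\Big)\\
\longrightarrow\exp\Big(-\frac{\iota\lambda}{2\pi\tau}e^{-x}\Big)\cdot\frac1\iota\int_{E_*\cap(-\infty,y]}e^{-|v|}\,dv.
\end{multline*}
\item If $c_1\ne0$, then $M_n-\tau\rho_n-\kappa a_n\to N(0,c_1^2)$ in distribution.
\end{enumerate}
\end{theorem}

The following examples are verified in Section~\ref{sec:examples}.

\begin{example}\label{ex:h}
For Gini's kernel $h(x,y)=|x-y|$, we have $r=1$, $c_1=0$ and
\begin{gather*}
\frac{\tau^2}{\sigma^2}=\frac{16-4\sqrt3}\pi-\frac83\approx0.221,\qquad
\frac{\kappa^2}{\sigma^2}=4-\frac{32-12\sqrt3}\pi\approx0.430,\\
\frac{\lambda^2}{\sigma^2}=\frac{8-4\sqrt3}\pi\approx0.341.
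\end{gather*}
For $h(x,y)=(x-y)^2/2$, we have $r=2$, $c_1=0$, $\tau^2=2\sigma^4/3$, $\kappa^2=4\sigma^4/3$ and $\lambda=\sigma^2$.
\end{example}

\begin{example}\label{ex:g}
The functions $g$ that give the logarithmic variance, the skewness and the kurtosis are smooth near $v_0$ if $\Var X_0>0$, but they are not globally Lipschitz. As in \citet{DGS}, we subtract $g(v_0)$ and multiply by a smooth cut-off function that equals one near $v_0$, and we compute $\theta_\ell$ from this modification. If $s>2/(p+2)$, then with probability tending to one the cut-off affects no block of length $\ell\ge n^s$. For such $s$, Theorem~\ref{thm:max} therefore also holds for the statistics without cut-off. Note that $2/(p+2)<1/2$.
\end{example}

The leading term in Theorem~\ref{thm:max} comes from the next result. It shows that on a window of block lengths, the statistic exceeds its sliding version by an almost deterministic amount.

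\begin{proposition}\label{prop:window}
Let the assumptions of Theorem~\ref{thm:max} hold and let $\alpha\in(0,1/2)$. There are $c,C>0$ with the following property. If $J=\{\ell,\dots,\ell+d\}\subset[n^\alpha,n^{1-\alpha}]$, $d\le\ell$ and $\nu:=d\min(1,n/\ell^2)\ge2$, then
\[
\PP\Big(\Big|\max_J\,(T_n-\bar T_n)-\tau\sqrt{2\log\nu}\Big|>(\log\nu)^{-1/4}\Big)\le C\exp\big(-c(\log\nu)^{1/4}\big).
\]
\end{proposition}

We can now say when the central limit theorem survives a choice of the block length that depends on the data.

\begin{corollary}\label{cor:random}
Let the assumptions of Theorem~\ref{thm:max} hold, let $n^\alpha\le\ell_n\le n^{1-\alpha}$ for some $\alpha>0$, and let $d_n=o(\ell_n)$ be non-negative integers. Consider random block lengths with $|\hat\ell_n-\ell_n|\le d_n$.
\begin{enumerate}
\item For every such sequence, $\bar T_n(\hat\ell_n)\to N(0,c_1^2+\kappa^2)$ in distribution.
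\item $T_n(\hat\ell_n)\to N(0,4\gamma^2)$ in distribution for every such sequence if and only if $nd_n/\ell_n^2\to0$.
\item If $d_n\min(1,n/\ell_n^2)\to\infty$, then $T_n(\hat\ell_n)\to\infty$ in probability for some such sequence.
\end{enumerate}
\end{corollary}

To turn Theorem~\ref{thm:max} into a test, we have to remove the unknown quantities $\theta_\ell$ and $\sigma$. The same U-statistic, computed from shorter blocks, does both.

\begin{corollary}\label{cor:test}
Let Assumption~\ref{ass} hold with $h$ a positive multiple of $|x-y|^r$, and let $\omega>0$ be such that $|\theta_\ell-\theta|=O(\ell^{-\omega})$. Suppose that $(1-s)/(2\omega)<s'<s<1$, and put
\[
\hat M_n:=\E h(N,N')\max_{n^s\le\ell\le n/2}\sqrt{b_n(\ell)}\,\Big(\frac{U_n(\ell)}{U_n(\lfloor n^{s'}\rfloor)}-1\Big).
\]
Then, with the constants \eqref{eq:constants} computed for $\sigma=1$,
\[
\PP\Big(\frac{a_n}\kappa(\hat M_n-\tau\rho_n)-a_n^2+\log a_n\le x\Big)\longrightarrow\exp\Big(-\frac{\iota\lambda}{2\pi\tau}e^{-x}\Big).
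\]
\end{corollary}

\begin{example}\label{ex:omega}
Some $\omega>0$ is always available by Theorem~\ref{thm:inv}. For Gini's kernel and a one-sided Bernoulli shift with $p\ge3$ and $\beta>3$, every $\omega<1/2$ is admissible, so that the test may scan all $\ell\ge n^s$ for any fixed $s>1/2$. For batch means and $\beta>2$, one may take $\omega=1$ and any $s>1/3$.
\end{example}

\begin{remark}
Gumbel approximations are known to be slow. By Theorem~\ref{thm:inv} and the proof of Corollary~\ref{cor:test}, $\hat M_n$ is within $O_P(n^{-c})$ of $\sigma^{-r}\max_{n^s\le\ell\le n/2}T_n^\circ(\ell)$. The law of this maximum is free of unknown parameters, so critical values can also be simulated from Gaussian white noise. All our results concern the hypothesis of stationarity; we do not study power.
\end{remark}

\section{Proofs}

The constants $c,C>0$ may change from line to line. They never depend on $n$ or on the block lengths, and $n$ is taken large whenever needed. We write $|\cdot|_\infty$ for the maximum norm and $S(t,\ell):=\xi_{t+1}+\dots+\xi_{t+\ell}$.

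\subsection{Proof of Theorem~\ref{thm:inv}}\label{sec:inv}

We begin with the coupling.

\begin{lemma}\label{lem:coupling}
Let $K$ be a large power of $16$. There is a Brownian motion $(B(t))_{t\in\R}$ such that the pairs
\[
\Big((\varepsilon_{iK+v})_{1\le v\le K},\ \big(B(iK+v)-B(iK)\big)_{0\le v\le K}\Big),\qquad i\in\Z,
\]
are i.i.d.\ and such that, for all $L\ge K^2$,
\[
\Big\|\max_{k\le L}\Big|\sum_{t=1}^k\zeta_t-\sigma B(k)\Big|\Big\|_2\le CK^{-c}\sqrt L.
\]
\end{lemma}

\begin{proof}
Write $K=M^4$ and $\zeta_t^M:=\E(\zeta_t\mid\varepsilon_v,\,|v-t|\le M)$. The dependence coefficients of $\zeta^M$ do not exceed those of $\zeta$. By Lemma~\ref{lem:phys}(2), those of $\zeta-\zeta^M$ are thus at most $C\min((1+|i|)^{-\beta},M^{1/2-\beta})$, and their sum is at most $CK^{-c}$. Lemma~\ref{lem:phys}(1) gives, for every $L\ge1$,
\begin{equation}\label{eq:mdep}
\Big\|\max_{k\le L}\Big|\sum_{t=1}^k(\zeta_t-\zeta_t^M)\Big|\Big\|_p\le CK^{-c}\sqrt L.
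\end{equation}

Cut $\{1,\dots,K\}$ into $M^2$ pieces of length $M^2$, and delete the first $M$ and the last $M$ indices of each piece. Let $V$ be the sum of the $\zeta_t^M$ over the remaining indices. It is a function of $\varepsilon_1,\dots,\varepsilon_K$, and it is a sum of $M^2$ i.i.d.\ centred variables with $L^p$-norm at most $CM$. The deleted terms form two sums of $M^2$ independent centred variables with norm at most $C\sqrt M$, so their total has $L^2$-norm at most $CK^{3/8}$. By \eqref{eq:mdep} and Lemma~\ref{lem:phys}(3), it follows that $\Var V=K(\sigma^2+O(K^{-c}))$.

The Berry--Esseen inequality with moments of order $\min(p,3)$ now shows that the distribution functions of $V/(\sigma\sqrt K)$ and $N$ differ by at most $CK^{-c}$. At a point $x$ they also differ by at most $C/x^2$, so their $L^1$-distance is at most $CK^{-c}$. Under the quantile coupling we therefore have $\E|V/(\sigma\sqrt K)-N|\le CK^{-c}$. Both variables are bounded in $L^p$, so a bound of the same form holds in $L^2$. Set $B(K):=\sqrt KN$ and fill in $[0,K]$ with an independent Brownian bridge. Repeat this construction on every cell $[iK,(i+1)K]$, with independent auxiliary variables.

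The errors
\[
\sum_{t=iK+1}^{(i+1)K}\zeta_t^M-\sigma\big(B((i+1)K)-B(iK)\big)
\]
are centred and $2$-dependent, with $L^2$-norm at most $CK^{1/2-c}$. By Doob's inequality on each residue class modulo $3$, the maximum of their first $L/K$ partial sums has $L^2$-norm at most $CK^{-c}\sqrt L$. The largest oscillation of $B$, or of the partial sums of $\zeta^M$, within one cell meeting $[0,L]$ has $L^p$-norm at most
\[
C(L/K)^{1/p}\sqrt K=C(K/L)^{1/2-1/p}\sqrt L\le CK^{-c}\sqrt L.
\]
Together with \eqref{eq:mdep}, this proves the lemma.
\end{proof}

Next we collect three estimates which hold for every power of two $L\le n/2$. Let $\ell$ range over the block lengths in $[L,2L)$, and put
\[
I_j:=\{jL,\dots,(j+1)L-1\},\qquad w_j:=(1+|j|)^{-\beta},\qquad q:=p/r>2,
\]
\[
H_\ell(t,u):=h\big(W(t,\ell),W(u,\ell)\big)-\theta_\ell.
\]
We write $\max_{(j)}$ for the maximum over $\ell$ and $t\in I_j$, and $\max_{(j,k)}$ for the maximum over $\ell$, $t\in I_j$ and $u\in I_k$. A superscript $(i)$ means that the variables $\varepsilon_v$ with $iL<v\le(i+1)L$ are replaced by independent copies.

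By Lemma~\ref{lem:phys}(1), the variables $A_j:=1+\max_{(j)}|S(t,\ell)|/\sqrt\ell$ are bounded in $L^p$. Since $|W(t,\ell)|\le C|S(t,\ell)|/\sqrt\ell$, we get
\begin{equation}\label{eq:near}
\big\|\max\nolimits_{(j,k)}|H_\ell(t,u)|\big\|_q\le C.
\end{equation}
If $|j-i|\ge5$, the Lipschitz property of $g$ and Lemma~\ref{lem:phys}(2) yield
\[
\big\|\max\nolimits_{(j)}|W(t,\ell)-W^{(i)}(t,\ell)|\big\|_p
\le\frac C{\sqrt L}\sum_{v=jL+1}^{(j+3)L}\|\xi_v-\xi_v^{(i)}\|_p\le CL^{1-\beta}w_{j-i},
\]
because each summand is at most $C\sqrt L\,(|j-i|L)^{-\beta}$. Hence, by H\"older's inequality, if $|j-i|\ge5$ and $|k-i|\ge5$, then
\begin{equation}\label{eq:far}
\big\|\max\nolimits_{(j,k)}|H_\ell(t,u)-H_\ell^{(i)}(t,u)|\big\|_q\le CL^{1-\beta}(w_{j-i}+w_{k-i}).
\end{equation}
Now let $t\in I_j$, $u\in I_k$ and $k-j\ge5$. In $W(t,\ell)$, resample all innovations with index above $(j+3+k)L/2$, and in $W(u,\ell)$ resample all the others. This gives two independent copies of $W(0,\ell)$. By Lemma~\ref{lem:phys}(2), each variable has changed by at most $C\sqrt L\,((k-j)L)^{1/2-\beta}$ in $L^p$. Consequently,
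\begin{equation}\label{eq:mean}
\max\nolimits_{(j,k)}|\E H_\ell(t,u)|\le CL^{1-\beta}|j-k|^{-1/2}\qquad\text{if }|j-k|\ge5.
\end{equation}

We can now prove the theorem. Let $K$ be the largest power of $16$ with $K^2\le n^\alpha/2$, take $B$ from Lemma~\ref{lem:coupling}, and let $L\ge n^\alpha/2$. Then $K$ divides $L$, and we let the superscript $(i)$ resample the innovations together with the increments of $B$ on $[iL,(i+1)L]$. Put
\[
e_j:=\max\nolimits_{(j)}|W(t,\ell)-\sigma Z(t,\ell)|.
\]
Assumption~\ref{ass}(3) implies $|g(v_0+z)-\nabla g(v_0)\cdot z|\le C|z|^2$ for all $z$. With Lemma~\ref{lem:coupling}, this gives $\E e_j\le C(K^{-c}+L^{-1/2}\E A_j^2)\le Cn^{-c}$. Since $\|e_j\|_p\le C$ and $p>2r$, interpolation shows that $\|e_j\|_{2r}\le Cn^{-c}$.

Applying Assumption~\ref{ass}(1) and H\"older's inequality to two independent copies of $(W(0,\ell),Z(0,\ell))$, we obtain $|\theta_\ell-\theta|\le Cn^{-c}$. The choice $n=2\ell$ proves the last assertion of the theorem. In the same way, with $H_\ell^\circ(t,u):=h(\sigma Z(t,\ell),\sigma Z(u,\ell))-\theta$,
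\begin{equation}\label{eq:diff}
\big\|\max\nolimits_{(j,k)}|H_\ell(t,u)-H^\circ_\ell(t,u)|\big\|_2\le Cn^{-c}.
\end{equation}

The array $H-H^\circ$ satisfies the conditions of Lemma~\ref{lem:moment} with exponent $2$ and $\epsilon=Cn^{-c}$. Indeed, $H^\circ$ is unaffected by the resampling in the situation of \eqref{eq:far}, and it has mean zero in the situation of \eqref{eq:mean}. In both cases we use $L^{1-\beta}\le Cn^{-c}$. All other cases follow from \eqref{eq:diff}. Therefore the $L^2$-norm in the theorem, restricted to $\ell\in[L,2L)$, is at most $Cn^{-c}\sqrt{\log n}$. Summing over the $O(\log n)$ values of $L$ completes the proof. \qed

\subsection{Main steps in the proof of Theorem~\ref{thm:max}}\label{sec:steps}

We state four lemmas and deduce the theorem from them and from Proposition~\ref{prop:window}. Their proofs are given in Section~\ref{sec:details}. The first lemma removes the very short and the very long blocks. For $\alpha\in(0,1/2)$, let $\mathcal L_n:=[n^\alpha,n^{1-\alpha}]\cap\Z$.

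\begin{lemma}\label{lem:ends}
For every $\epsilon>0$ and all sufficiently small $\alpha>0$,
\[
\PP\Big(\max_{\ell\le n/2,\ \ell\notin\mathcal L_n}|T_n(\ell)|>\epsilon\sqrt{\log n}\Big)\to0.
\]
\end{lemma}

On $\mathcal L_n$ we work with the linear parts of the Brownian statistics,
\[
\Lambda(\ell):=\frac1{\sqrt b}\sum_{j=0}^{b-1}\psi(Z(j\ell,\ell)),\qquad
\bar\Lambda(\ell):=\frac{\sqrt b}{n-\ell+1}\sum_{t=0}^{n-\ell}\psi(Z(t,\ell)).
\]
Let $R(u):=\sum_kc_k^2u^k$, which is increasing and Lipschitz on $[0,1]$. With $\{v\}$ denoting the fractional part, define
\begin{align*}
\Gamma(x)&:=\sum_{k\ge1}c_k^2\Big(e^{-(k-1)|x|/2}-\frac{k-1}{k+1}e^{-(k+1)|x|/2}\Big),\\
\varphi(v)&:=R(\{v\})+R(1-\{v\}),\qquad
\chi(x):=\frac1x\int_0^x\varphi(v)\,dv-\Gamma(0),\quad\chi(0):=\tau^2.
\end{align*}
The function $\varphi$ is periodic and Lipschitz, with mean $\Gamma(0)=c_1^2+\kappa^2$ and with $\varphi(0)=R(1)=\Gamma(0)+\tau^2$. As $\psi$ is not linear, $\varphi(v)<\varphi(0)$ for $v\notin\Z$. Hence, for $x,\epsilon>0$,
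\begin{equation}\label{eq:chi}
|\chi(x)|\le C/x,\qquad|\chi(x)-\tau^2|\le Cx,\qquad\sup_{x\ge\epsilon}\chi(x)<\tau^2.
\end{equation}
For $k\ge2$, the $k$-th bracket in $\Gamma$ has a non-negative Fourier transform, and its derivative at $x>0$ is $-\frac{k-1}2e^{-(k-1)x/2}(1-e^{-x})$. Thus $\Gamma-c_1^2$ is a covariance function, it decays exponentially, and
\begin{equation}\label{eq:Gamma}
0\le\Gamma(0)-\Gamma(x)\le\lambda^2x^2/2,\qquad\Gamma(0)-\Gamma(x)\sim\lambda^2x^2/2\quad(x\to0).
\end{equation}
Let $Y$ be a continuous stationary centred Gaussian process with covariance $\Gamma-c_1^2$.

\begin{lemma}\label{lem:cov}
The following hold uniformly in $\ell,\ell'\in\mathcal L_n$.
\begin{enumerate}
\item $\Cov(\bar\Lambda(\ell),\bar\Lambda(\ell'))$ and $\Cov(\bar\Lambda(\ell),\Lambda(\ell'))$ both equal $\Gamma(\log(\ell'/\ell))+O(n^{-\alpha})$.
\item If $\ell'=\ell+d$ with $0\le d\le\ell$, then
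\[
\Cov(\Lambda(\ell),\Lambda(\ell'))=\Gamma(0)+\chi(nd/\ell^2)+O(d/\ell+n^{-\alpha}).
\]
\end{enumerate}
\end{lemma}

Write $\mathbf T:=(T_n(\ell),\bar T_n(\ell))_{\ell\in\mathcal L_n}$ and $\boldsymbol\Lambda:=(\Lambda(\ell),\bar\Lambda(\ell))_{\ell\in\mathcal L_n}$.

\begin{lemma}\label{lem:compare}
Let $l_1,\dots,l_D$ be at most $n^2$ linear forms with $|l_i(z)|\le2|z|_\infty$. Let $(G_i)_{i\le D}$ be a centred Gaussian vector whose covariances differ from those of $(l_i(\boldsymbol\Lambda))_{i\le D}$ by $O(n^{-\alpha})$. Then, uniformly in the forms and in $x\in\R^D$,
\begin{align*}
\PP(G_i\le x_i-n^{-c}\ \forall i)-Cn^{-c}&\le\PP(l_i(\mathbf T)\le x_i\ \forall i)\\
&\le\PP(G_i\le x_i+n^{-c}\ \forall i)+Cn^{-c}.
\end{align*}
\end{lemma}

The last lemma concerns the maximum of $Y$ against a concave drift. Let $\alpha<1-s_*$ and $z_n:=\kappa\rho_n/(\tau a_n)$. Define
\begin{align*}
E_{*,n}&:=\{y:\ \max(s,\alpha)\log n\le s_*\log n+z_ny\le(1-\alpha)\log n\},\\
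Q_n(y)&:=\frac{a_n}\kappa\Big(Y(z_ny)+\tau\sqrt{\rho_n^2-2z_n|y|}-\tau\rho_n\Big)-a_n^2+\log a_n.
\end{align*}
The intervals $E_{*,n}$ exhaust $E_*$.

\begin{lemma}\label{lem:drift}
For disjoint intervals $E_1,\dots,E_k\subset E_*$ of positive, possibly infinite, length,
\[
\PP\Big(\sup_{E_i\cap E_{*,n}}Q_n\le x_i\ \forall i\Big)\longrightarrow\exp\Big(-\frac\lambda{2\pi\tau}\sum_{i=1}^ke^{-x_i}\int_{E_i}e^{-|y|}\,dy\Big).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:max}]
By Lemma~\ref{lem:ends}, we can fix $\alpha<1-s_*$ such that, with probability tending to one, $T_n\le\tau\rho_n/2$ outside $\mathcal L_n$. We shall see that the maximum over the remaining block lengths is $(1+o_P(1))\tau\rho_n$. We may therefore discard the complement of $\mathcal L_n$.

Let $\mathcal J\subset\mathcal L_n$ be a set of consecutive integers whose largest element is at least twice the smallest. Partition it into $O((\log n)^3)$ windows $J=\{\ell,\dots,\ell+d\}$ with $1\le(\log n)^2d/\ell\le3$. For each window and each $\ell'\in J$, the number $\nu$ of Proposition~\ref{prop:window} satisfies
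\[
\sqrt{2\log\nu}=\sqrt{2\log\min(\ell',n/\ell')}+O\big((\log n)^{-1/2}\log\log n\big).
\]
The exceptional probabilities in that proposition add up to at most $C(\log n)^3e^{-c(\log n)^{1/4}}$, which tends to zero.

By Lemma~\ref{lem:cov}(1) and \eqref{eq:Gamma}, $\Var(\bar\Lambda(\ell')-\bar\Lambda(\ell))\le C(\log n)^{-4}$ within each window. Lemma~\ref{lem:compare} and a union bound for Gaussian variables show that the largest oscillation of $\bar T_n$ on any of the windows is $O_P((\log n)^{-3/2})$. Writing $T_n=\bar T_n+(T_n-\bar T_n)$ on each window, we conclude that
\begin{equation}\label{eq:reduction}
\max_{\mathcal J}T_n=\max_{\ell\in\mathcal J}\Big(\bar T_n(\ell)+\tau\sqrt{2\log\min(\ell,n/\ell)}\Big)+O_P\big((\log n)^{-1/4}\big).
\end{equation}
The error is $o_P(1/a_n)$.

Put $x(\ell):=\log\ell-s_*\log n$. For $\ell\ge n^s$ we have $2\log\min(\ell,n/\ell)=\rho_n^2-2|x(\ell)|$. Given intervals as in Lemma~\ref{lem:drift}, apply \eqref{eq:reduction} to the sets
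\[
\mathcal J_i:=\{\ell:\ x(\ell)/z_n\in E_i\cap E_{*,n}\}.
\]
By Lemmas~\ref{lem:cov}(1) and~\ref{lem:compare}, we may replace $\bar T_n(\ell)$ by $c_1N+Y(x(\ell))$, with $N$ independent of $Y$, in the joint distribution function of the resulting maxima. This changes the levels and the probability by $O(n^{-c})$. The points $x(\ell)$ have spacing at most $n^{-\alpha}$ and lie in an interval of length $\log n$. By \eqref{eq:Gamma} and Kolmogorov's criterion, the $1/2$-H\"older constant of $Y$ on a unit interval is integrable. Passing from maxima to suprema therefore costs $O_P(n^{-c})$.

If $c_1=0$, it follows that the variables
\[
\frac{a_n}\kappa\Big(\max_{\mathcal J_i}T_n-\tau\rho_n\Big)-a_n^2+\log a_n,\qquad 1\le i\le k,
\]
have the joint limit given in Lemma~\ref{lem:drift}. For $y$ in the interior of $E_*$, take $E_1=E_*\cap(-\infty,y]$ and $E_2=(y,\infty)$. The two limits are independent Gumbel variables. The probability that the first one is the larger and is at most $x$ equals the expression in (1). The other values of $y$ follow by monotonicity.

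If $c_1\ne0$, take $E_1=E_*$. Then $M_n-\tau\rho_n-\kappa a_n$ has the same limit in distribution as $c_1N+\kappa(\sup Q_n-\log a_n)/a_n$. Since $\sup Q_n=O_P(1)$, this proves (2).
\end{proof}

\subsection{Proof details}\label{sec:details}

\begin{proof}[Proof of Lemma~\ref{lem:ends}]
The constants in this proof do not depend on $\alpha$. For a power of two $L\le n/2$, let $\mathcal M_L$ be the maximum of $|T_n(\ell)|$ over the block lengths in $[L,2L)$. By \eqref{eq:near}--\eqref{eq:mean}, Lemma~\ref{lem:moment} applies to $H$ with exponent $q>2$ and $\epsilon=C$. It gives
\[
\E\mathcal M_L\le C\sqrt{\log(eL)},\qquad\|\mathcal M_L-\E\mathcal M_L\|_q\le C.
\]
There are $O(\log n)$ values of $L$, so
\[
\max_L|\mathcal M_L-\E\mathcal M_L|=O_P\big((\log n)^{1/q}\big)=o_P\big(\sqrt{\log n}\big).
\]
Hence $\max_{\ell\le n^\alpha}|T_n(\ell)|\le(C\sqrt\alpha+o_P(1))\sqrt{\log n}$.

For $\ell\ge n^{1-\alpha}\ge\sqrt n$, Theorem~\ref{thm:inv} lets us replace $T_n$ by $T_n^\circ$. This is the statistic of Gaussian white noise with $m=1$ and $g(x)=x$, so the estimates above hold for it too. We mark the corresponding quantities by $\circ$. It remains to show that $\E\mathcal M_L^\circ\le C\sqrt{\log(eb_L)}$, where $b_L:=n/L$.

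Split the block lengths in $[L,2L)$ into at most $Cb_L^3$ classes, on each of which $\lfloor n/\ell\rfloor$ is constant and $\ell$ varies by at most $Lb_L^{-3}$. Within a class, the endpoints $j\ell$ move by at most $nb_L^{-3}$. Let $\Xi$ be the $1/3$-H\"older constant of $v\mapsto B(nv)/\sqrt n$ on $[0,1]$. Its law does not depend on $n$, and it has all moments. Within a class, $Z(j\ell,\ell)$ changes by at most $3\,\Xi\, b_L^{-1/2}$. Thus $T_n^\circ(\ell)$ changes by at most
\[
C\,\Xi\,b_L^{-2}\sum_{0\le j,k\le b_L}(A_j^\circ+A_k^\circ+\Xi)^{r-1},
\]
which has bounded expectation. Lemma~\ref{lem:moment}, applied to one block length from each class, gives the required bound.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cov}]
If two blocks of lengths $\ell$ and $\ell'$ overlap in an interval of length $v$, the corresponding values of $\psi(Z)$ have covariance $R(v/\sqrt{\ell\ell'})$, by the orthogonality relations for Hermite polynomials.

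(1) Let $\ell_-\le\ell_+$ be the two lengths and $y:=\sqrt{\ell_-/\ell_+}$. As a function of the relative shift of the two blocks, the covariance is non-negative, bounded and unimodal. Its integral over all real shifts is
\[
\sqrt{\ell\ell'}\Big(2\int_0^yR(u)\,du+(y^{-1}-y)R(y)\Big)=\sqrt{\ell\ell'}\,\Gamma(\log(\ell'/\ell)).
\]
Its sum over all integer shifts differs from this by $O(1)$. Fix a block of length $\ell'$ and add its covariances with all sliding blocks of length $\ell$. If the fixed block is at distance at least $\ell_+$ from $0$ and $n$, we obtain the full sum, and otherwise a part of it.

In both $\Lambda(\ell')$ and $\bar\Lambda(\ell')$, the weights add up to $\sqrt{n/\ell'}\,(1+O(n^{-\alpha}))$, and the blocks near $0$ or $n$ carry a fraction $O(n^{-\alpha})$ of this total. Each block in $\bar\Lambda(\ell)$ has weight $(n\ell)^{-1/2}(1+O(n^{-\alpha}))$. Multiplying these quantities gives (1).

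(2) Let $b=\lfloor n/\ell\rfloor$ and $b'=\lfloor n/\ell'\rfloor$. The block $[j\ell',(j+1)\ell']$ starts at the relative position $\{jd/\ell\}$ inside a block of length $\ell$. With at most two exceptional values of $j$, it meets at most three such blocks, and the overlaps are
\[
\ell(1-\{jd/\ell\}),\qquad \ell\{jd/\ell\}+O(d),\qquad O(d).
\]
Since $R$ is Lipschitz and $R(0)=0$,
\[
\Cov(\Lambda(\ell),\Lambda(\ell'))=\frac1{b'}\sum_{j<b'}\varphi(jd/\ell)+O(d/\ell+1/b).
\]
This settles the case $d=0$. For $d>0$, the sum is a Riemann sum with step $d/\ell$, and it equals the mean of $\varphi$ over $[0,b'd/\ell]$ up to $O(d/\ell)$. Finally, $b'd/\ell=(nd/\ell^2)(1+O(d/\ell+1/b))$, and $\varphi$ is bounded. This proves (2).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Let $Q\ge3$ be a large fixed number. We first linearise. Write
\[
h(\sigma x,\sigma y)-\theta=\tfrac12\psi(x)+\tfrac12\psi(y)+h_2(x,y),
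\]
so that $\E h_2(x,N)=0$ for all $x$. For either of the two statistics, the difference from its linear part is $\sqrt b\sum_{j,k}F_{j,k}$. Here $F_{j,k}$ is the contribution to the average of $h_2$ from the starting points in $[j\ell,(j+1)\ell)\times[k\ell,(k+1)\ell)$, and $\|F_{j,k}\|_Q\le Cb^{-2}$.

The sum over $|j-k|\le1$ has $L^Q$-norm at most $C/b$. For $j\le k-2$, the variable $F_{j,k}=F_{k,j}$ depends on the increments of $B$ over $[j\ell,(j+2)\ell]$ and over $[k\ell,(k+2)\ell]$, and it is centred given either of them. Given the latter increments, the $F_{j,k}$ with $j$ of fixed parity are independent, so $\|\sum_{j\le k-2}F_{j,k}\|_Q\le Cb^{-3/2}$. For $k$ of fixed parity, these sums are martingale differences. Burkholder's inequality thus gives $\|\sum_{j,k}F_{j,k}\|_Q\le C/b$. Taking the maximum over $\ell$ and using Theorem~\ref{thm:inv}, we obtain
\[
\big\||\mathbf T-\boldsymbol\Lambda|_\infty\big\|_2\le Cn^{-c}+Cn^{1/Q-\alpha/2}.
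\]

Next, cut $[0,n]$ into $P:=\lfloor n^{\alpha/4}\rfloor$ intervals of equal length. Let $V_k$ be the part of $\boldsymbol\Lambda$ that comes from blocks contained in the $k$-th interval. The $V_k$ are independent and centred. In each coordinate, the omitted blocks have total weight at most $CP/\sqrt b\le Cn^{-\alpha/4}$. Therefore
\[
\Big\|\Big|\boldsymbol\Lambda-\sum_kV_k\Big|_\infty\Big\|_Q\le Cn^{1/Q-\alpha/4},
\]
and the covariances of $\boldsymbol\Lambda$ and of $\sum_kV_k$ differ by $O(n^{-\alpha/4})$.

Each coordinate of $V_k$ is a sum of $O(b/P)$ centred $1$-dependent variables with $L^Q$-norm at most $C/\sqrt b$. Its own norm is thus at most $CP^{-1/2}$, whence
\[
\sum_k\E|V_k|_\infty^3\le Cn^{3/Q}P^{-1/2}.
\]
The same bound holds for Gaussian vectors with the covariances of the $V_k$. Now take $Q$ large, and apply both parts of Lemma~\ref{lem:cck} to the vectors $(l_i(V_k))_{i\le D}$, with $\mu=-x$, with half-lines $A$ in either direction, and with $\delta$ a small negative power of $n$. Markov's inequality deals with the difference between $\mathbf T$ and $\sum_kV_k$.
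\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:drift}]
Let $Q_n^0(y):=a_nY(z_ny)/\kappa-a_n^2+\log a_n$. Since $\sqrt{\rho^2-2x}\le\rho-x/\rho$, we have $Q_n(y)\le Q_n^0(y)-|y|$. By Taylor's formula, the difference of the two sides tends to zero uniformly on bounded sets.

The inequality $Q_n^0(y)\le x$ is equivalent to $Y(z_ny)\le\kappa u_n(x)$, where $u_n(x):=a_n+(x-\log a_n)/a_n$. As $e^{-a_n^2/2}=1/\rho_n$,
\[
\frac{\lambda z_n}{2\pi\kappa}e^{-u_n(x)^2/2}=\frac\lambda{2\pi\tau}e^{-x}\exp\Big(-\frac{(x-\log a_n)^2}{2a_n^2}\Big).
\]
The last factor is at most one, and it tends to one for fixed $x$. For bounded $E_i$, the assertion follows from Lemma~\ref{lem:llr}(2) by approximating $|y|$ from above and below with step functions. For fixed $x$ and large $n$, Lemma~\ref{lem:llr}(1) gives
\[
\PP\Big(\sup_{j\le|y|\le j+1}Q_n^0(y)>x+j\Big)\le Ce^{-x-j}\qquad\text{for all }j\ge0.
\]
This bound is summable in $j$, which extends the result to unbounded intervals.
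\end{proof}

For the next two proofs, let $(G(\ell),\bar G(\ell))_{\ell\in\mathcal L_n}$ be centred Gaussian with the covariances of $\boldsymbol\Lambda$, and let $\Delta:=G-\bar G$. By Lemma~\ref{lem:cov} and \eqref{eq:Gamma}, for $0\le d\le\ell$,
\begin{equation}\label{eq:covDelta}
\Cov(\Delta(\ell),\Delta(\ell+d))=\chi(nd/\ell^2)+O(d/\ell+n^{-\alpha}).
\end{equation}
In particular, $\Var\Delta(\ell)=\tau^2+O(n^{-\alpha})$. Using \eqref{eq:chi} as well, we get
\begin{equation}\label{eq:incr}
\begin{split}
\Var(\Delta(\ell+d)-\Delta(\ell))&\le C(nd/\ell^2+n^{-\alpha}),\\
\Var(\bar G(\ell+d)-\bar G(\ell))&\le C(d/\ell+n^{-\alpha}).
\end{split}
\end{equation}
In the $L^2$-metric of $\Delta$, the window $J=\{\ell,\dots,\ell+d\}$ can therefore be covered by $1+Cnd/(\ell^2x^2)$ balls of radius $x$ if $x\ge Cn^{-\alpha/2}$, and by $n$ balls of any radius. Its diameter is bounded by \eqref{eq:incr}. Dudley's entropy bound, and the same argument for $\bar G$, give
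\begin{equation}\label{eq:osc}
\begin{split}
\E\max_J|\Delta-\Delta(\ell)|&\le C\big(\sqrt{nd/\ell^2}+n^{-\alpha/2}\sqrt{\log n}\big),\\
\E\max_J|\bar G-\bar G(\ell)|&\le C\big(\sqrt{d/\ell}+n^{-\alpha/2}\sqrt{\log n}\big).
\end{split}
\end{equation}
For the inequalities of Dudley, Borell and Slepian, see \citet{AT}.

\begin{proof}[Proof of Proposition~\ref{prop:window}]
We may assume that $\nu$ is large. Put $u:=(\log\nu)^{-1/4}$ and $\Theta:=\exp(1/(16\tau u))$, and note that $u\sqrt{\log\nu}=1/u$. Since $\nu\le\sqrt n$, every negative power of $n$ is negligible compared with $u$, $1/\Theta$ and $e^{-c/u}$. By Lemma~\ref{lem:compare}, it suffices to show that
\[
\PP\Big(\big|\max_J\Delta-\tau\sqrt{2\log\nu}\big|>u/2\Big)\le Ce^{-c/u}.
\]

\emph{Upper bound.} Split $J$ into windows of diameter at most $\ell^2/(n\Theta)$. At most $1+\min(d,\,dn\Theta/\ell^2)\le2\nu\Theta$ of them are needed. The probability that $\Delta$ exceeds $\tau\sqrt{2\log\nu}+u/4$ at one of their left endpoints is at most
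\[
2\nu\Theta\exp\Big(-\frac{(\tau\sqrt{2\log\nu}+u/4)^2}{2\tau^2+Cn^{-\alpha}}\Big)\le C\Theta\exp\Big(-\frac{\sqrt2}{4\tau u}\Big)\le Ce^{-c/u}.
\]
By \eqref{eq:incr}, \eqref{eq:osc} and Borell's inequality, the probability that $\Delta$ moves by more than $u/4$ from its initial value on one of these windows is at most $C\nu\Theta\exp(-c\Theta u^2)\le Ce^{-c/u}$.

\emph{Lower bound.} Consider the points of $[\ell,\ell+d/\Theta]$ of the form $\ell+i\lceil\Theta\ell^2/n\rceil$. Their number $\nu'$ is at least $\nu/(2\Theta^2)$. By \eqref{eq:covDelta} and \eqref{eq:chi}, the correlation of $\Delta$ at two different such points is at most $\varrho:=C/\Theta$. By Slepian's inequality, the maximum of the standardised variables is stochastically larger than
\[
\sqrt{1-\varrho}\,\max_{1\le i\le\nu'}N_i+\sqrt\varrho\,N_0,
\]
where the $N_i$ are independent standard normal variables. For the level $x:=\sqrt{2\log\nu}-u/(8\tau)$ we have
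\[
\nu'\,\PP(N>x)\ge\frac c{\Theta^2\sqrt{\log\nu}}\exp\Big(\frac{\sqrt2}{8\tau u}\Big)\ge e^{c/u}.
\]
Hence $\PP(\max_iN_i\le x)\le\exp(-e^{c/u})$. Moreover, $\PP(\sqrt\varrho\,|N_0|>u/(8\tau))\le2\exp(-c\Theta u^2)$. Since $(\varrho+n^{-\alpha})\sqrt{\log\nu}=o(u)$, it follows that $\max_J\Delta\ge\tau\sqrt{2\log\nu}-u/2$ outside an event of probability at most $Ce^{-c/u}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Decrease $\alpha$ so that $J_n:=\{\ell:|\ell-\ell_n|\le d_n\}\subset\mathcal L_n$. By Lemmas~\ref{lem:cov} and~\ref{lem:compare}, the limits in (1) and (2) hold for the deterministic choice $\ell_n$. By \eqref{eq:osc} and Lemma~\ref{lem:compare}, the oscillation of $\bar T_n$ on $J_n$ is $o_P(1)$. If $nd_n/\ell_n^2\to0$, the same is true for $T_n$, because $G=\bar G+\Delta$. This proves (1) and the sufficiency in (2). It also shows that $\max_{J_n}|\bar T_n|=O_P(1)$, so (3) follows from Proposition~\ref{prop:window}.

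Suppose now that $nd_n/\ell_n^2\ge\epsilon>0$ along a subsequence. By Lemma~\ref{lem:cov}(2), Lemma~\ref{lem:compare} and \eqref{eq:chi}, the pair $(T_n(\ell_n),T_n(\ell_n+d_n))$ converges along a further subsequence to a Gaussian vector with margins $N(0,4\gamma^2)$ and correlation less than one. The maximum of its two coordinates has positive mean. Choosing the block length that gives the larger value therefore violates the convergence in (2).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:test}]
Here $\psi$ is even and unbounded, so Theorem~\ref{thm:max}(1) applies. Let $\hat\theta:=U_n(\lfloor n^{s'}\rfloor)$. Since $T_n(\lfloor n^{s'}\rfloor)=O_P(1)$, we have $\hat\theta-\theta=O_P(n^{-(1-s')/2}+n^{-\omega s'})$. For $\ell\ge n^s$ we have $b_n(\ell)\le n^{1-s}$, so the conditions on $s'$ give
\[
\max_{n^s\le\ell\le n/2}\sqrt{b_n(\ell)}\,|\theta_\ell-\hat\theta|=O_P(n^{-c}).
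\]
As $\theta=\sigma^r\,\E h(N,N')$ and $M_n=O_P(\sqrt{\log n})$, it follows that $\hat M_n=\sigma^{-r}M_n+O_P(n^{-c})$. Finally, $\kappa$, $\tau$ and $\lambda$ are proportional to $\sigma^r$.
\end{proof}

\subsection{Verification of Examples}\label{sec:examples}

\begin{proof}[Details of Example~\ref{ex:h}]
By homogeneity, let $\sigma=1$. If $c_1=0$, then \eqref{eq:constants} reads
\[
\kappa^2=2\int_0^1R(u)\,du,\qquad\tau^2=R(1)-\kappa^2,\qquad\lambda^2=\frac{R'(1)-R(1)}2.
\]
For Gini's kernel, $R(u)$ is four times the covariance of the absolute values of two centred jointly normal variables with variance $2$ and correlation $u/2$. Hence
\[
R(u)=\frac{16}\pi\Big(\sqrt{1-u^2/4}+\frac u2\arcsin\frac u2-1\Big).
\]
We find $R(1)=4/3+8(\sqrt3-2)/\pi$, $R'(1)=4/3$ and $\int_0^1R=2(3\sqrt3+\pi-8)/\pi$. For the second kernel, $\psi(x)=x^2-1$ and $R(u)=2u^2$.
\end{proof}

\begin{proof}[Details of Example~\ref{ex:g}]
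The cut-off can only matter if $|S(t,\ell)|>c\ell$ for some block. For $\ell\in[L,2L)$, this forces $A_j>c\sqrt L$ for some $0\le j\le n/L$, in the notation of Section~\ref{sec:inv}. That event has probability at most $CnL^{-1-p/2}$. The sum over the powers of two $L\ge n^s/2$ is $O(n^{1-s(p+2)/2})$.
\end{proof}

\begin{proof}[Details of Example~\ref{ex:omega}]
Let $S_\ell:=\ell^{-1/2}\sum_{t=1}^\ell\zeta_t$. For $\beta>2$, Lemma~\ref{lem:phys}(3) gives $\Var S_\ell=\sigma^2+O(1/\ell)$. This settles the case of batch means, where $\theta_\ell=\Var S_\ell$.

For a one-sided shift with $\sum_ii^2\delta_{i,3}<\infty$, Theorem~2.4 of \citet{Jir} states that
\[
\big|\PP\big(S_\ell\le x\sqrt{\Var S_\ell}\big)-\PP(N\le x)\big|\le\frac{C\ell^{-1/2}(\log\ell)^{3/2}}{1+|x|^3}.
\]
Moreover, $\E|W(0,\ell)-S_\ell|\le C\ell^{-1/2}$. Integrating over $x$, we see that $W(0,\ell)$ and $\sigma N$ are at Wasserstein distance $O(\ell^{-1/2}(\log\ell)^{3/2})$. As Gini's kernel is Lipschitz, the same bound holds for $|\theta_\ell-\theta|$.
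\end{proof}

\appendix
\section{Auxiliary results}

\subsection{Functionals of independent variables}

The first lemma is a standard consequence of a martingale inequality of \citet{Pin}.

\begin{lemma}\label{lem:pinelis}
Let $q\ge2$, and let $F\in L^q$ be an $\R^D$-valued function of independent random elements $(\eta_i)_{i\in\Z}$. Let $F^{(i)}$ be obtained by resampling $\eta_i$. Then
\[
\big\||F-\E F|_\infty\big\|_q\le C_q\sqrt{\log(eD)}\,\Big(\sum_i\big\||F-F^{(i)}|_\infty\big\|_q^2\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
The vector $F-\E F$ is the sum of the martingale differences $d_i:=\E(F-F^{(i)}\mid\eta_j,\,j\le i)$. For $k:=\max(2,\log D)$, the $k$-norm $|\cdot|_k$ on $\R^D$ lies between $|\cdot|_\infty$ and $e|\cdot|_\infty$, and it is $(2,\sqrt{k-1})$-smooth. Theorem~4.1 of \citet{Pin} therefore gives
\[
\Big\|\Big|\sum_id_i\Big|_k\Big\|_q\le C_q\big\|\sup_i|d_i|_k\big\|_q+C_q\sqrt k\,\Big\|\sum_i\E\big(|d_i|_k^2\mid\eta_j,\,j<i\big)\Big\|_{q/2}^{1/2}.
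\]
The right-hand side is at most $C_q\sqrt k\,(\sum_i\||d_i|_k\|_q^2)^{1/2}$, and Jensen's inequality concludes the proof.
\end{proof}

The following bounds are well known; see \citet{Wu05,Wu07}.

\begin{lemma}\label{lem:phys}
Let $(\eta_t)_{t\in\Z}$ be a centred stationary functional of $(\varepsilon_v)_{v\in\Z}$ in $L^p$, $p\ge2$, with $L^p$ dependence coefficients $\delta_i$.
\begin{enumerate}
\item $\big\|\max_{k\le L}|\eta_1+\dots+\eta_k|\big\|_p\le C\sqrt L\sum_i\delta_i$.
\item For $A\subset\Z$, we have $\|\eta_0-\E(\eta_0\mid\varepsilon_v,\,v\notin A)\|_p\le C(\sum_{i\in A}\delta_i^2)^{1/2}$. Resampling all $\varepsilon_i$ with $i\in A$ changes $\eta_0$ by at most twice this amount in $L^p$.
\item For real-valued $\eta_t$, we have $|\Cov(\eta_0,\eta_t)|\le\sum_i\delta_i\delta_{i-t}$. This is $O(|t|^{-\beta})$ if $\delta_i=O(|i|^{-\beta})$ with $\beta>1$.
\end{enumerate}
\end{lemma}

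\begin{proof}
Let $P_j:=\E(\,\cdot\mid\varepsilon_v,\,v\le j)-\E(\,\cdot\mid\varepsilon_v,\,v<j)$. Then $\eta_t=\sum_iP_{t+i}\eta_t$ and $\|P_{t+i}\eta_t\|_p\le\delta_i$. For each $i$, the sequence $(P_{t+i}\eta_t)_t$ consists of martingale differences, so the inequalities of Doob and Burkholder give (1). Orthogonality of the $P_j$ gives (3). For (2), start from the variables outside $A$ and reveal those in $A$ one at a time. The resulting martingale differences have norms at most $\delta_i$, and Burkholder's inequality applies.
\end{proof}

\subsection{A maximal inequality for U-statistics}

Let $L\le n/2$, and let $I_j$, $w_j$ and $\max_{(j,k)}$ be as in Section~\ref{sec:inv}. The next lemma plays the part of the moment inequality for U-statistics in \citet{DGS}. It treats many block lengths at once and needs no finite range of dependence.

\begin{lemma}\label{lem:moment}
Let $q\ge2$. For $\ell\in[L,2L)$, let $H_\ell(t,u)\in L^q$ be functions of independent random elements $(\eta_i)_{i\in\Z}$, and let a superscript $(i)$ denote resampling of $\eta_i$. Suppose that for all $i,j,k$,
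\begin{gather*}
\big\|\max\nolimits_{(j,k)}|H_\ell(t,u)-H_\ell^{(i)}(t,u)|\big\|_q\le\epsilon\,(w_{j-i}+w_{k-i}),\\
\max\nolimits_{(j,k)}|\E H_\ell(t,u)|\le\epsilon\,(1+|j-k|)^{-1/2}.
\end{gather*}
Let each of $F_1,\dots,F_D$ be $\sqrt{b_n(\ell)}$ times the average of $H_\ell(t,u)$ over the pairs of starting points used in $T_n(\ell)$, or over those used in $\bar T_n(\ell)$, for some $\ell\in[L,2L)$ with $\ell\le n/2$. Then $\mathcal M:=\max_{a\le D}|F_a|$ satisfies
\[
\|\mathcal M\|_q\le C\epsilon\sqrt{\log(eD)},\qquad\|\mathcal M-\E\mathcal M\|_q\le C\epsilon,
\]
where $C$ depends only on $q$ and $\beta$.
\end{lemma}

\begin{proof}
Let $b_L:=n/L$. In each $F_a$, the pairs in $I_j\times I_k$ have total weight at most $Cb_L^{-3/2}$, and only $0\le j,k\le b_L$ occur. Hence
\[
|\E F_a|\le C\epsilon\,b_L^{-3/2}\sum_{0\le j,k\le b_L}(1+|j-k|)^{-1/2}\le C\epsilon
\]
and
\[
\sum_i\big\|\max_a|F_a-F_a^{(i)}|\big\|_q^2\le\frac{C\epsilon^2}{b_L}\sum_i\Big(\sum_{0\le j\le b_L}w_{j-i}\Big)^2\le C\epsilon^2,
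\]
because $(w_j)$ is summable. Lemma~\ref{lem:pinelis}, applied to the vector $(F_a)$, gives the first assertion. Since $|\mathcal M-\mathcal M^{(i)}|\le\max_a|F_a-F_a^{(i)}|$, the same lemma applied to the scalar $\mathcal M$ gives the second.
\end{proof}

\subsection{Tools for the proof of Theorem~\ref{thm:max}}

The next lemma is contained in Theorems~3.1 and~3.2 of \citet{CCK}.

\begin{lemma}\label{lem:cck}
Let $D\ge2$, $\mu\in\R^D$ and $F(z):=\max_i(\mu_i+z_i)$. Let $A\subset\R$ be a Borel set and $A^\delta$ its $\delta$-neighbourhood, $\delta>0$. The following hold with a universal constant $C$.
\begin{enumerate}
\item If the $V_k$ are finitely many independent centred vectors in $\R^D$ with finite third moments, and the $V_k'$ are independent centred Gaussian vectors with the same covariances, then
\begin{multline*}
\PP\Big(F\Big(\sum_kV_k\Big)\in A\Big)\le\PP\Big(F\Big(\sum_kV_k'\Big)\in A^{C\delta}\Big)\\
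+\frac{C\log^2D}{\delta^3}\sum_k\big(\E|V_k|_\infty^3+\E|V_k'|_\infty^3\big).
\end{multline*}
\item If the covariances of two centred Gaussian vectors $G,G'$ in $\R^D$ differ by at most $\epsilon$, then
\[
\PP(F(G)\in A)\le\PP(F(G')\in A^\delta)+C\delta^{-1}\sqrt{\epsilon\log D}.
\]
\end{enumerate}
\end{lemma}

The last lemma consists of Rice's bound and of the Poisson limit for upcrossings of several high levels; see Chapters~7--9 of \citet{LLR}.

\begin{lemma}\label{lem:llr}
Let $Y$ be a continuous stationary centred Gaussian process whose covariance is $\kappa^2-\lambda^2x^2/2+o(x^2)$ as $x\to0$, with $\kappa,\lambda>0$, and is $o(1/\log x)$ as $x\to\infty$.
\begin{enumerate}
\item For $u,z\ge0$, we have $\PP(\sup_{[0,z]}Y>\kappa u)\le\big(1+\frac{\lambda z}{2\pi\kappa}\big)e^{-u^2/2}$.
\item Let $z_n\to\infty$, and let the levels $u_{n,i}>0$ satisfy $\frac{\lambda z_n}{2\pi\kappa}e^{-u_{n,i}^2/2}\to t_i\in(0,\infty)$. Then, for disjoint bounded intervals $E_1,\dots,E_k$,
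\[
\PP\Big(\sup_{y\in E_i}Y(z_ny)\le\kappa u_{n,i}\ \forall i\Big)\longrightarrow\exp\Big(-\sum_it_i|E_i|\Big).
\]
\end{enumerate}
\end{lemma}

\end{document}
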